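# THE EVALUATION COMPLEXITY OF EQUILIBRIUM AND FIXED POINT PROBLEMS FOR ASYMPTOTICALLY k-STRICT PSEUDO-CONTRACTIVE MAPPINGS IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the evaluations that a deterministic algorithm needs to find an $\varepsilon$-fixed point of an asymptotically $k$-strict pseudo-contractive mapping $S:\mathbb R^d\to\mathbb R^d$ with a fixed point in the unit ball. For fixed $d$, fixed $k\in[0,1)$ and $\gamma_n=cn^{-b}$ with any $c,b>0$, the number is $\Theta(\log^d(1/\varepsilon))$. Hence, unlike the nonexpansive case, no such algorithm is polynomial in $d$ and $\log(1/\varepsilon)$. If the point must also solve a known monotone equilibrium problem, and a common solution lies in the unit ball, the order is between $\log^d(1/\varepsilon)$ and $\log^{2d+3}(1/\varepsilon)$. Both upper bounds also hold for every summable sequence $\{\gamma_n\}$.

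## 1. Introduction

Let $C$ be a nonempty closed convex subset of the Euclidean space $\mathbb R^d$. The equilibrium problem for $F:C\times C\to\mathbb R$ asks for a point of
$$EP(F)=\{x\in C: F(x,y)\ge0\ \text{ for all } y\in C\}.$$
We assume the usual conditions: $F$ vanishes on the diagonal, is monotone, is upper hemicontinuous in $x$, and is convex and lower semicontinuous in $y$. Then $EP(F)$ is closed and convex [3].

Let $0\le k<1$ and $0\le\gamma_n\to0$. A mapping $S$ is *asymptotically $k$-strict pseudo-contractive with sequence $\{\gamma_n\}$* [11] if
$$\|S^nx-S^ny\|^2\le(1+\gamma_n)\|x-y\|^2+k\|(I-S^n)x-(I-S^n)y\|^2\tag{1.1}$$
for all $x,y$ and $n\ge1$. The case $k=0$ gives the asymptotically nonexpansive mappings [7]. A *$k$-strict pseudo-contraction* is a mapping satisfying (1.1) for $n=1$ with $\gamma_1=0$.

Ceng, Al-Homidan, Ansari and Yao [1] approximated points of $\operatorname{Fix}(S)\cap EP(F)$ for strict pseudo-contractions. Wang and Su [17] extended their scheme to the class (1.1) with $\sum\gamma_n<\infty$. That scheme spends $n$ evaluations of $S$ on step $n$, and its convergence theorems give no bound on the cost. We ask what the passage to the class (1.1) costs for the best possible algorithm.

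For nonexpansive mappings of a ball, $O(d\log(1/\varepsilon))$ evaluations give $\|x-Sx\|\le\varepsilon$ [9]. For general Lipschitz mappings and $d\ge3$, a power of $1/\varepsilon$ is necessary [8]. Between these classes there are the bounds of Kohlenbach and Leuştean [12] for asymptotically nonexpansive mappings and of Diakonikolas [5] for mildly expansive ones. These are dimension-free and polynomial in $1/\varepsilon$. For the class (1.1) with polynomially decaying $\gamma_n$, we know of no earlier polylogarithmic upper bound in general fixed dimension, and of no lower bound beyond the nonexpansive one.

Our model is the following. An algorithm is deterministic, knows $d,k,\{\gamma_n\},\varepsilon$ and $F$, and may evaluate $S$ exactly at adaptively chosen points. Only evaluations of $S$ are counted. Let $\mathcal A$ be the class of mappings $S:\mathbb R^d\to\mathbb R^d$ satisfying (1.1). We study two optimal worst-case costs.

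- $N_{\rm fix}(\varepsilon)$ is the cost of finding $x$ with $\|x-Sx\|\le\varepsilon$, over all $S\in\mathcal A$ with a fixed point in the closed unit ball.
- $N_{\rm eq}(\varepsilon)$ is the cost of finding such an $x$ in $EP(F)$, over all $S\in\mathcal A$ and $F$ for which $\operatorname{Fix}(S)\cap EP(F)$ meets that ball.

Consider the conditions

(L) $\gamma_n\ge cn^{-b}$ for all $n$, with some $c,b>0$;

(U) $\gamma_1+\dots+\gamma_n=O(n^{1-a})$ for some $a\in(0,1]$.

Every summable sequence satisfies (U), and $\gamma_n=cn^{-b}$ satisfies both. For fixed $d,k,\{\gamma_n\}$ and small $\varepsilon$, we prove
$$\log^d\tfrac1\varepsilon\lesssim N_{\rm fix}(\varepsilon)\lesssim\log^d\tfrac1\varepsilon,\qquad \log^d\tfrac1\varepsilon\lesssim N_{\rm eq}(\varepsilon)\lesssim\log^{2d+3}\tfrac1\varepsilon .$$
The lower bounds require (L) and the upper bounds require (U). Thus an arbitrarily small sequence of arbitrarily fast polynomial decay moves the dimension from a factor to the exponent.

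The order $\log^d(1/\varepsilon)$ is that of $d$ nested bisections. Shellman and Sikorski [16] obtained it as an upper bound for nonexpansive mappings in the maximum norm, but there Chen, Li and Yannakakis [2] found a polynomial bound. For the class (1.1) it cannot be improved. The idea of forcing nested searches appears in the two-dimensional lower bound for Tarski fixed points [6]. Here the nesting must respect (1.1) for all iterates.

## 2. Preliminaries

We use the following notation.

1. $\mathbb B(x,r)$ is a closed ball, and $\hat Gy=Gy/\|Gy\|$.
2. $X\lesssim Y$ means $X\le c'Y$, where $c'$ depends only on $d,k,\{\gamma_n\}$.
3. $\operatorname{Av}_n$ is the mean over the integers $i\in[n,2n]$.
4. For $S\in\mathcal A$,
$$D_i=I-S^i,\quad A_n=\frac2{3n}\operatorname{Av}_nD_i,\quad \rho_n(x)=\max_{0\le i\le n}\|D_ix\|,\quad \bar\gamma_n=\sup_{m\ge n}\frac1m\sum_{i\le4m}\gamma_i .$$

Condition (U) gives $\bar\gamma_n\lesssim n^{-a}$. Inequality (1.1) is equivalent to
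$$2\langle D_ix-D_iy,x-y\rangle\ge(1-k)\|D_ix-D_iy\|^2-\gamma_i\|x-y\|^2.\tag{2.1}$$
Hence all $S^i$ have a common Lipschitz constant $L\lesssim1$, and
$$\langle A_nx-A_ny,x-y\rangle\ge-(\bar\gamma_n/n)\|x-y\|^2.\tag{2.2}$$
For integers $q\ge1$ and $n\ge2$ we have
$$\rho_{qn}(x)\lesssim q\rho_n(x),\qquad \rho_{4n}(x)\lesssim\operatorname{Av}_n\|D_ix\|.\tag{2.3}$$
The first estimate is the triangle inequality. For the second, take $j\le n/2$, average $\|D_jx\|\le\|D_{i+j}x\|+L\|D_ix\|$ over $n\le i\le 2n-j$, and apply the first.

A $k$-strict pseudo-contraction $W$ is $\frac{1+k}{1-k}$-Lipschitz. Moreover, $I-W$ is monotone, $kI+(1-k)W$ is nonexpansive, and $\operatorname{Fix}(W)$ is closed and convex.

The next three lemmas show that the terms of $A_n$ cannot cancel.

**Lemma 2.1.** *A commutative semigroup $\mathcal S$ of $k$-strict pseudo-contractions of $\mathbb R^m$ with a bounded orbit has a common fixed point.*

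*Proof.* Passing to the closure under locally uniform convergence, we may assume that $\mathcal S$ is compact. The minimal ideal of a compact commutative topological semigroup is a compact group [15]. Let $E$ be its identity. The set $X=\operatorname{Fix}(E)$ is nonempty, closed, convex and invariant. For $x\in X$ and $W\in\mathcal S$, the sequence $W^jx=(WE)^jx$ clusters at $x$. Therefore:

(R) If $\langle Wx-x,e\rangle\ge0$ on a $W$-invariant subset of $X$, then equality holds there.

We first show that each $W\in\mathcal S$ has a fixed point in every nonempty closed convex $W$-invariant set $X'\subset X$. Replace $X'$ by such a subset of least dimension, and suppose it contains no fixed point. Put $W'=kI+(1-k)W$, fix $x_0\in X'$, and solve $x_t=tx_0+(1-t)W'x_t$ in $X'$. Then $\|x_t\|\to\infty$ as $t\to0$. For $x\in X'$ and small $t$,
$$\langle x-W'x,x_t-x\rangle\le\tfrac t{1-t}\langle x_0-x_t,x_t-x\rangle\le0 .$$
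A cluster point $e$ of $x_t/\|x_t\|$ is parallel to $X'$ and satisfies the hypothesis of (R). The slices of $X'$ orthogonal to $e$ are then invariant, contradicting minimality.

By commutativity, finitely many elements of $\mathcal S$ have a common fixed point in every nonempty closed convex $\mathcal S$-invariant set $X'\subset X$. Choose such an $X'$ of least dimension, a dense sequence $\{W_j\}$ in $\mathcal S$, and points $p_j\in X'$ fixed by $W_1,\dots,W_j$. If $\|p_j\|\to\infty$, the inequalities $\langle W_ix-x,p_j-x\rangle\ge0$ for $i\le j$, together with (R), again give invariant slices. So $\{p_j\}$ has a cluster point, which is a common fixed point. □

**Lemma 2.2.** *Let $\mathcal S$ be a commutative semigroup of $k$-strict pseudo-contractions of $\mathbb R^m$. Assume $\mathcal S=\bigcup_{j\ge0}V^j\mathcal B$, where $V\in\mathcal B\subset\mathcal S$ and $\mathcal B0$ is bounded. Let $W_1,\dots,W_r\in\mathcal S$, with $W_1\in W\mathcal S$ for every $W\in\mathcal B$. If $\sum\lambda_lW_l0=0$ with all $\lambda_l>0$, then all $W_l0=0$.*

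*Proof.* We use induction on $m$, the case $m=0$ being trivial. If $\{V^j0\}$ is bounded, then so is $\mathcal S0$, and Lemma 2.1 gives a common fixed point $p$. The inequalities $2\langle W_l0,p\rangle\ge(1-k)\|W_l0\|^2$ then prove the claim.

Suppose $\{V^j0\}$ is unbounded. We use record points, in the spirit of Karlsson [10]. Let $p_s$ be the last point of this orbit in $\mathbb B(0,s)$ before it first leaves $\mathbb B(0,2s)$. The orbit has bounded steps. Hence $\|p_s\|\to\infty$, and for each $j$ we have $\|V^jp_s\|\ge\|p_s\|$ when $s$ is large. Along a subsequence, $p_s/\|p_s\|\to e$.

For $W\in V^j\mathcal B$, commutativity shows that $Wp_s-p_s$ is bounded in $s$, and that $\|Wp_s-V^jp_s\|\le c_0$ with $c_0$ independent of $W$. Thus
$$\liminf_s\langle Wp_s-p_s,e\rangle\ge-c_0\qquad(W\in\mathcal S).$$
Monotonicity at $x$ and $W^jp_s$ gives $\langle Wx-x,e\rangle\ge\langle W^{j+1}p_s-W^jp_s,e\rangle-o(1)$. Summing over $0\le j<J$ gives $J\langle Wx-x,e\rangle\ge-c_0$ for every $J$. So
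$$\langle Wx-x,e\rangle\ge0\qquad(W\in\mathcal S,\ x\in\mathbb R^m).\tag{2.4}$$

It follows that $\langle W_l0,e\rangle=0$ for all $l$. For $W\in\mathcal B$ we get $0\le\langle W0,e\rangle\le\langle W_10,e\rangle=0$. Let $W\in\mathcal B\cup\{W_1,\dots,W_r\}$ and $t>0$. Strictness and (2.4) give
$$(1-k)\|te-W(te)+W0\|^2\le2t\langle te-W(te),e\rangle\le0,$$
so $W(te)=te+W0$.

Define $\tilde Wx=\lim_t(W(x+te)-te)$ along a free ultrafilter on $\mathbb N$. The limit exists for $W\in\mathcal B$, hence for all $W\in\mathcal S$. The map $W\mapsto\tilde W$ preserves products and $k$-strictness. For $W\in\mathcal B\cup\{W_1,\dots,W_r\}$ we have $\tilde W(te)=te+W0$ for all real $t$. Monotonicity at $x$ and $te$, with $t\to\pm\infty$, gives $\langle\tilde Wx-x,e\rangle=0$. So $e^\perp$ is invariant, and the induction hypothesis applies to the mappings $\tilde W$ on $e^\perp$. □

**Lemma 2.3.** *There is $n_*\ge2$, depending only on $d,k,\{\gamma_n\}$, such that*
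$$\rho_{4n}(x)\lesssim n\|A_nx\|\qquad(S\in\mathcal A,\ x\in\mathbb R^d,\ n\ge n_*).$$

*Proof.* Suppose not. After translations and dilations, (2.3) gives $S_\nu\in\mathcal A$ and $n_\nu\to\infty$ with
$$\operatorname{Av}_{n_\nu}\|S_\nu^i0\|=1,\qquad\operatorname{Av}_{n_\nu}S^i_\nu0\to0 .$$
Put $h_\nu=\lfloor n_\nu/4\rfloor$ and take all limits along a free ultrafilter. Let $\mathcal S$ consist of the pointwise limits of $S_\nu^{i_\nu}$ with $h_\nu\le i_\nu=O(h_\nu)$. These exist by (2.3). Since $\gamma_i\to0$, they form a commutative semigroup of $k$-strict pseudo-contractions. Let $V$ correspond to $i_\nu=h_\nu$, and $\mathcal B$ to $h_\nu\le i_\nu\le2h_\nu$. Then $\mathcal S=\bigcup V^j\mathcal B$, and $\mathcal B0$ is bounded.

The empirical measures of the points $S_\nu^i0$, $n_\nu\le i\le2n_\nu$, converge to a compactly supported probability measure with mean $0$ and first absolute moment $1$. So $0$ is a combination, with positive coefficients, of finitely many support points that are not all zero. Each of them equals $W_l0$ for a limit $W_l$ with $n_\nu\le i_\nu\le2n_\nu$. Such a limit lies in $W\mathcal S$ for every $W\in\mathcal B$. This contradicts Lemma 2.2. □

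We now give two search procedures. Call $G:\mathbb R^d\to\mathbb R^d$ *$\alpha$-almost monotone* if
$$\langle Gy-Gz,y-z\rangle\ge-\alpha(\|Gy\|+\|Gz\|)\|y-z\|\quad\text{for all }y,z.\tag{2.5}$$
Call $y\in K$ *$\eta$-stationary on $K$* if $Gy\ne0$ and
$$\phi_y(w):=\langle\hat Gy,w-y\rangle\ge-\eta\operatorname{diam}K\quad\text{for all }w\in K.$$

**Lemma 2.4.** *For each $m\ge0$ and $\eta>0$ there are $\alpha,c_1>0$ with the following property. Let $G$ be $\Lambda$-Lipschitz and $\alpha$-almost monotone, and let $K$ be a nonempty compact convex set of dimension at most $m$. Then $c_1\log^m(2+\Lambda\operatorname{diam}K/\varepsilon)$ evaluations of $G$ find a point $y\in K$ that is $\eta$-stationary on $K$ or satisfies $\|Gy\|\le\varepsilon$.*

*Proof.* We first prove an inexact form of the Debrunner–Flor lemma [4]:

(D) If $Y=\{y_i\}$ is finite and $G\neq0$ on $Y$, then some $z\in\operatorname{conv}Y$ satisfies $\phi_y(z)\le\alpha\operatorname{diam}Y$ for all $y\in Y$.

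Given convex weights $\lambda_i$, put $w_i=\lambda_i/\|Gy_i\|$, $w=\sum w_i$ and $z=\sum w_iy_i/w$. Then
$$\sum_i\lambda_i\phi_{y_i}(z)=-\frac1{2w}\sum_{i,j}w_iw_j\langle Gy_i-Gy_j,y_i-y_j\rangle\le\alpha\operatorname{diam}Y .$$
The minimax theorem gives (D).

We prove the lemma by induction on $m$. One evaluation suffices for $m=0$. Let $\dim K=m\ge1$. Take $\delta>0$ small in terms of $m$ and $\eta$. Take $\alpha\le\delta/4$ suitable for dimension $m-1$ and tolerance $\delta/2$. The algorithm stops whenever an evaluated point satisfies the conclusion, so we assume below that it has not stopped.

Choose $x_0\in K$ and orthonormal coordinates on the affine hull of $K$. At stage $s\ge0$ put
$$r_s=2^{-s}\operatorname{diam}K,\qquad K_s=K\cap\mathbb B(x_s,r_s),\qquad h=r_s/(48\sqrt m).$$
Consider the coordinate hyperplanes at integer multiples of $h$ that meet $K_s$. On each such slice of $K_s$, run the procedure for dimension $m-1$ with tolerance $\delta/2$. It returns a point $y$ with $\phi_y\ge-\delta r_s$ on the slice. Let $Y_s$ be the set of these points, and choose $x_{s+1}$ in
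$$Z_s=\{z\in K_s:\phi_y(z)\le\delta r_s\text{ for all }y\in Y_s\}.$$
This set is nonempty by (D). We maintain the following assertion.

($H_s$) For every finite $Y\subset K_s$ on which $G\ne0$, there is $z\in K_s$ with $\phi_y(z)\le\delta r_s$ for all $y\in Y$, and with $\|z-x_s\|\le r_s/8$ if $s\ge1$.

Assertion ($H_0$) follows from (D). Assume ($H_s$). Then for $y\in K_s$ and $\theta\ge0$,
$$\phi_y\ge-\theta r_s\text{ on }K_s\quad\Longrightarrow\quad\phi_y\ge-2(\theta+\delta)\operatorname{diam}K\text{ on }K.\tag{2.6}$$
This is trivial for $s=0$. For $s\ge1$, take $z$ from ($H_s$) with $Y=\{y\}$. For $w\in K$, evaluate the affine function $\phi_y$ at $z+2^{-s-1}(w-z)\in K_s$.

We claim that $\operatorname{diam}Z_s\le r_s/16$. Otherwise one of our hyperplanes separates two points of $Z_s$ and has distance at least $h$ from both. Let $y$ be the point returned for it. Every $w\in K_s$ can be joined to one of these two points, say $z$, by a segment that meets the hyperplane at $(1-t)z+tw$ with $t\ge h/(2r_s)$. Hence $\phi_y(w)\ge-2\delta r_s/t\ge-192\sqrt m\,\delta r_s$. By (2.6), $y$ is $\eta$-stationary, a contradiction.

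For $s\ge1$, ($H_s$) with $Y=Y_s$ now gives $\|x_{s+1}-x_s\|\le r_s/4$. So $K_{s+1}\subset K_s$, which is also true for $s=0$. For $Y\subset K_{s+1}$, apply (D) to $Y\cup Y_s$. The resulting point satisfies $\phi_y\le2\alpha r_s\le\delta r_{s+1}$ for all these $y$. It lies in $Z_s$, hence within $r_{s+1}/8$ of $x_{s+1}$. This proves ($H_{s+1}$).

Once $\Lambda r_s\le\delta\varepsilon$, evaluate $G$ at $x_s$ and at a minimizer $y$ of $\langle Gx_s,\cdot\rangle$ on $K_s$. Then $\|\hat Gy-\hat Gx_s\|\le2\delta$, so $\phi_y\ge-4\delta r_s$ on $K_s$. By (2.6), the algorithm stops. There are $O(\log(2+\Lambda\operatorname{diam}K/\varepsilon))$ stages, each with a number of recursive calls bounded in terms of $m$. □

The last lemma is a variant of the methods that use only function values in Nemirovski and Yudin [14].

**Lemma 2.5.** *There is $\theta=\theta(d)\in(0,1)$ with the following property. Let $K\subset\mathbb R^d$ be compact and convex, and let $f:K\to[0,c_2]$ be continuous and convex with a zero $p$. Suppose $\hat f\ge f$, and $\hat f(x)\le(1+\theta)f(x)$ whenever $\hat f(x)>\varepsilon$. Then $O_d(\log(2+c_2/\varepsilon))$ evaluations of $\hat f$ find $x$ with $\hat f(x)\le\varepsilon$.*

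*Proof.* Work in the affine hull of $K$, of dimension $m\ge1$, and choose $\theta$ with $(1+\theta)^{2d}\le2$. By homothety at $p$, the set $\Omega=\{f\le\varepsilon/4\}$ has at least the fraction $\min(1,\varepsilon/(4c_2))^m$ of the volume of $K$. It therefore suffices to show that, given a compact convex $P$ with $\Omega\subset P\subset K$, we can either finish or halve its volume with $O_d(1)$ evaluations, keeping $\Omega$ inside.

By John's theorem, after an affine change $P$ lies between balls of radii $1$ and $m$. Evaluate $\hat f$ on a $\tau$-net $X\subset P$, with $\tau=\tau(d)$ small, and suppose all values exceed $\varepsilon$. Let $\ell$ be the least value for which $\operatorname{conv}\{x\in X:\hat f(x)\le\ell\}$ has at least a quarter of the volume of $P$.

The convex set $Z=\{x\in P:f(x)\le\ell/(1+\theta)^2\}$ contains $\Omega$. By homothety at $p$, it has at least an eighth of the volume of $P$, so it contains a ball of radius bounded below in terms of $d$. By convexity, each point of $Z$ is within $c_d\tau$ of $X\cap Z$. On $X\cap Z$ we have $\hat f<\ell$. Replace $P$ by its intersection with the closed $c_d\tau$-neighborhood of $\operatorname{conv}\{x\in X:\hat f(x)<\ell\}$. This set contains $Z$, and for small $\tau$ it has at most half the volume of $P$. □

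## 3. Lower bound results

**Theorem 3.1.** *Let $d\ge1$ and $0\le k<1$, and assume (L). Then, for small $\varepsilon$,*
$$N_{\rm eq}(\varepsilon)\ge N_{\rm fix}(\varepsilon)\gtrsim\log^d(1/\varepsilon).$$

*Proof.* The first inequality follows by taking $C=\mathbb R^d$ and $F=0$. For the second, we may assume that $k=0$ and that $b$ is an integer. In our mappings, each coordinate moves much more slowly than the preceding one. It reveals the direction of its target only when all preceding coordinates have reached theirs. There are five steps.

**Step 1. Construction.**

Let $M$ be an integer, large in terms of $d,b,c$. For $1\le j\le d$ put $w_j=M^{-4(d-j)-2}$ and $r_j=w_j/M^2$, so that $r_{j+1}=M^2w_j$. The *nodes of level $j$* are the points $\nu=(\nu_{j+1},\dots,\nu_d)\in w_j\mathbb Z^{d-j}$. There is a single node of level $d$. Each node carries a hidden number $\theta_{j,\nu}\in[0,1]$.

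Let $\psi(s)=\cos^2(\pi s/2)$ for $|s|\le1$, and $\psi(s)=0$ otherwise. Put
$$g_j(t)=\sum_\nu\theta_{j,\nu}\prod_{l>j}\psi\Big(\frac{t_l-\nu_l}{w_j}\Big),\qquad u_j(t)=t_j-g_j(t).$$
The products form a $C^1$ partition of unity. Hence $0\le g_j\le1$ and $|\partial_lg_j|\le2/w_j$.

Fix a nondecreasing $C^1$ function $\sigma$ with $\sigma(s)=\operatorname{sign}s$ for $|s|\ge1$. Fix a $C^1$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-2,2]$ and $0$ outside $(-3,3)$. Define
$$\Phi_j=2\sigma(Mu_j)\prod_{i<j}\chi(Mu_i).$$
For large $M$ we have $\|\Phi'\|\le P_1:=M^{4d}$. Define recursively
$$\kappa_j=P_j^{-5b-3},\qquad\mu_j=\kappa_j^2,\qquad P_{j+1}=\kappa_j^{-3}.$$
The mapping
$$t_j\longmapsto t_j-\mu_j\big(t_j+\Phi_j(t)\big),\qquad1\le j\le d,\tag{3.1}$$
sends $[-2,2]^d$ into itself. Let $S$ be this mapping in the Euclidean coordinates $x_j=R_jt_j$, where $R_d=1/4$ and $R_{j-1}=\kappa_jR_j$. Its domain is a box $X\subset\mathbb B(0,1)$, and it has a fixed point by Brouwer's theorem.

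**Step 2. On every orbit, $|u_i|\le2/M$ for all $i<j$ from time $P_j$ on.**

In one step, $t_l$ changes by at most $4\mu_l$. So $g_j$ changes by at most $\sum_{l>j}8\mu_l/w_j\le\mu_j/2$, and $u_j$ changes by at most $5\mu_j\le1/M$.

Suppose $|u_i|\le2/M$ for all $i<j$. Since $0\le g_j\le1$, (3.1) gives
$$|u_j|\ge1/M\quad\Longrightarrow\quad t_j\text{ moves toward }g_j\text{ by at least }\mu_j.\tag{3.2}$$
We always have $|u_j|\le3$. Thus, once the supposition holds permanently, $|u_j|\le2/M$ holds permanently after at most $6/\mu_j$ further steps. The claim follows because $\sum_{i<j}6/\mu_i\le P_j$.

**Step 3. $S$ satisfies (1.1) with $k=0$.**

Along an orbit, multiply $n$ consecutive leading $j\times j$ blocks of the Jacobian of $S$. Let $\beta_j(n)$ be the supremum of the norms of these products. It is submultiplicative in $n$, and $\operatorname{Lip}(S^n)\le\beta_d(n)$. Put $N_j=P_j^5$, $\omega_j=\kappa_jP_j^2$ and $\beta_0=1$. We prove by induction that
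$$\beta_j(n)\le\max\{1,\beta_{j-1}(n)\}+5\omega_j,\qquad\beta_j(n)\le e^{-\mu_jn/4}\quad(n\ge N_j).\tag{3.3}$$
For $j=1$ the block is a number in $[0,1-\mu_1]$, so (3.3) holds.

Let $j\ge2$ and omit the subscript $j$ from $P,\kappa,N,\omega$. The induction hypothesis gives
$$\beta_{j-1}\le2,\qquad\sum_{n\ge0}\beta_{j-1}(n)\le P,\qquad\beta_{j-1}(n)\le\tfrac12\quad(n\ge P).$$
Write the action of the blocks on $(\zeta,\xi)\in\mathbb R^{j-1}\times\mathbb R$ as
$$\zeta_{n+1}=J_n\zeta_n+c_n\xi_n,\qquad\xi_{n+1}=b_n\zeta_n+a_n\xi_n.$$
The choice of scales gives
$$\|c_n\|\le\kappa P,\qquad\|b_n\|\le\frac{\kappa^2P_1}{\kappa_2\cdots\kappa_j}\le\kappa P,\qquad|a_n|\le1+\kappa^2P.$$
For $n\ge P$, Step 2 shows that the factors $\chi$ in $\Phi_j$ equal $1$ and have zero derivative. Then $b_n=0$ and $0\le a_n\le1-\kappa^2$.

Let $\xi_0^2+\|\zeta_0\|^2=1$ and $Y=\sup_n|\xi_n|=\max_{n\le P}|\xi_n|$. Variation of constants gives
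$$\|\zeta_n\|\le\beta_{j-1}(n)\|\zeta_0\|+\omega Y.\tag{3.4}$$
Adding the first $P$ increments of $|\xi_n|$ gives $Y\le|\xi_0|+2\omega\|\zeta_0\|+2\omega^2Y$. Since $\omega$ is small, $Y\le|\xi_0|+3\omega$. Together with (3.4), this proves the first part of (3.3). The Cauchy–Schwarz inequality also gives
$$Y^2\le(1+21\omega^2)\big(\xi_0^2+\tfrac14\|\zeta_0\|^2\big).$$
Now $\kappa^2N$ is small and $\omega^2=\kappa^2N/P$. Thus, for $N\le n\le2N$,
$$\xi_n^2+\|\zeta_n\|^2\le\big(1-\tfrac32\kappa^2N+2\omega^2\big)Y^2+\tfrac12\|\zeta_0\|^2\le1-\kappa^2N\le e^{-\mu_jn/2}.$$
Submultiplicativity extends this to all $n\ge N$ and proves (3.3).

Since $\omega_j=N_j^{-b}/P_j$, we conclude that
$$\beta_d(n)\le1+5\sum_{j:\,N_j>n}\omega_j\le1+5d\,n^{-b}/P_1 .$$
For large $M$, (L) gives $\beta_d(n)^2\le1+\gamma_n$.

Let $\Pi$ be the metric projection onto $X$. Since $(S\Pi)^n=S^n\Pi$, we have $S\Pi\in\mathcal A$. Also $\|\Pi x-S\Pi x\|\le\|x-S\Pi x\|$. We may therefore assume that all queries and the output lie in $X$.

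**Step 4. An adversary.**

Let $h=\lfloor\log_3(M/24)\rfloor$. The adversary keeps an interval of admissible values for each hidden number, initially $[0,1]$. It may *cut* the interval to its lower or upper third, or *freeze* it to a point. A node is *exhausted* after $h$ cuts, and *active* if it is neither exhausted nor frozen. The interval of an active node has length at least $72/M$.

Write $|t|_j=\max_{l\ge j}|t_l|$, with $|t|_{d+1}=0$. A node $\nu$ of level $j$ is *near* $t$ if $|\nu-t|_{j+1}<2w_j$. At most $4^d$ nodes of level $j$ are near $t$, and they determine $g_j$ on $U_j(t)=\{t':|t'-t|_j\le r_j\}$.

A query at $t$ starts a *probe of level $1$* at $t$. A probe of level $j$ at $t$ acts on the near nodes of that level as follows.

(i) If all are active, compute $g_j(t)$ using the midpoints of their intervals. If $t_j$ is at least this value, cut all of them to their lower thirds. Otherwise cut all of them to their upper thirds.

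(ii) If some are not active, freeze all of them. If $j<d$ and no earlier probe of level $j+1$ took place at a point $t''$ with $|t''-t|_{j+1}\le r_{j+1}/2$, start a probe of level $j+1$ at $t$.

We claim that after this probe the vector
$$\Psi_j=\Big(\sigma(Mu_l)\prod_{j\le i<l}\chi(Mu_i)\Big)_{l\ge j}$$
is determined on $U_j(t)$, meaning that it is the same for all admissible hidden numbers.

In case (i), $u_j(t)$ has a determined sign and modulus at least $12/M$. On $U_j(t)$, $u_j$ differs from $u_j(t)$ by at most $r_j+2dr_j/w_j\le1/M$. Hence $\Psi_j=(\pm1,0,\dots,0)$ there, with a determined sign.

In case (ii), $u_j$ is determined on $U_j(t)$. For $j<d$, so is $\Psi_{j+1}$, by downward induction and $r_j\le r_{j+1}/2$. This proves the claim.

Since $\Phi=2\Psi_1$, every query has an answer consistent with all later choices.

**Step 5. Counting.**

Suppose the algorithm makes fewer than $4^{-d^2}h^d$ queries. This number is less than $M$. Let $m_j$ be the number of probes of level $j$. At most $4^dm_j/h$ nodes of level $j$ become exhausted.

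Let $j<d$. If the $s$-th probe of level $j$ is of type (ii), its point is within $4sw_j$ of an exhausted node in the seminorm $|\cdot|_{j+1}$. Indeed, it is near either an exhausted node or a node frozen by an earlier probe, so induction on $s$ applies.

We have $4Mw_j<r_{j+1}/4$, while distinct probes of level $j+1$ are more than $r_{j+1}/2$ apart. They therefore correspond to distinct exhausted nodes. Consequently
$$m_{j+1}\le4^dm_j/h,\qquad\text{and so}\qquad m_d<h.$$
The node of level $d$ is thus still active, and the constant $g_d$ may be any point of an interval of length at least $72/M$.

If $\|x-Sx\|<\mu_dR_1$, then (3.2) gives $|u_j|<1/M$ successively for $j=1,\dots,d$. In particular $|t_d-g_d|<1/M$. No single output satisfies this for all admissible mappings.

Finally, $\mu_dR_1>M^{-E}$ for some $E=E(d,b)$. Take $M=\lfloor\varepsilon^{-1/E}\rfloor$. Then $\varepsilon<\mu_dR_1$ and $h\gtrsim\log(1/\varepsilon)$, which completes the proof. □

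**Corollary 3.2.** *Under (L), $N_{\rm fix}(\varepsilon)$ is not bounded by any polynomial in $d$ and $\log(1/\varepsilon)$, even for $k=0$.*

*Proof.* Fix $d$ larger than the degree of the polynomial and let $\varepsilon\to0$. □

## 4. Upper bound results

The error in (2.2) does not shrink with the residual. We first replace it by an error that does, using only a fixed number of powers of $S$. The comparison of resolvents at different time steps follows an idea of Kōmura [13] for nonexpansive semigroups.

**Theorem 4.1.** *Assume (U) and let $\alpha>0$. There are $n_0\ge n_*$ and $c_\alpha$, depending only on $\alpha,d,k,\{\gamma_n\}$, such that $G=A_{n_0}$ is $\alpha$-almost monotone for every $S\in\mathcal A$. Moreover, if $Gy\ne0$ and $N\ge\max\{n_0,\|y-z\|/\|Gy\|\}$ is an integer, then*
$$\langle\hat Gy,z-y\rangle\le\alpha\|z-y\|+c_\alpha(\log N)^8\rho_{2N}(z).\tag{4.1}$$

*Proof.* **Step 1. Let $n\ge n_*$, let the integer $q$ be large, and let $q^4\bar\gamma_n$ be small. Then for every $y$ there is $z$ with**
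$$\|A_{qn}z-A_ny\|\lesssim\|A_ny\|/q,\qquad\|z-y\|\lesssim q^3n\|A_ny\|.\tag{4.2}$$

Put $m=qn$ and $\lambda=q^4n$. By (2.2), the continuous mapping $I+\lambda A_m$ is strongly monotone, hence onto. Solve $z+\lambda A_mz=y+\lambda A_ny$, and put
$$u=z-y,\qquad v=\|A_ny\|,\qquad\delta=\|A_mz-A_ny\|=\|u\|/\lambda .$$
By Lemma 2.3, $\rho_{4n}(y)\lesssim nv$ and $\rho:=\rho_{2m}(z)+\rho_{4n}(y)\lesssim m(v+\delta)$.

For $n\le i\le2n$ and $m\le j\le2m$, write $j=si+r$ with $i\le r<2i$. Split the orbit from $z$ to $S^jz$ into $s$ pieces of length $i$ and one of length $r$. Consider a piece of length $t$ starting at $z'$. We have $\|z'-z\|\le\rho$ and $\|D_tz'-D_ty\|\le3\rho$, so (2.1) gives
$$-\langle D_tz'-D_ty,u\rangle\lesssim\rho^2+\gamma_t\|u\|^2.$$
Add these inequalities and use $\|sD_iy+D_ry-(j/i)D_iy\|\lesssim nv$. After multiplication by $i$, we obtain
$$-\langle iD_jz-jD_iy,u\rangle\lesssim n\big(q\rho^2+(q\gamma_i+\gamma_r)\|u\|^2+nv\|u\|\big).$$

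Average over $i$ and $j$. The left side becomes $\frac94nm\lambda\delta^2$. For fixed $i$, each $r$ occurs at most $q+1$ times, so the means of both $\gamma_i$ and $\gamma_r$ are $\lesssim\bar\gamma_n$. Therefore
$$\delta^2\lesssim q^{-2}(v+\delta)^2+q^4\bar\gamma_n\delta^2+v\delta/q.$$
This gives $\delta\lesssim v/q$, and (4.2) follows.

**Step 2. Iteration.**

Put $q_j=(j+1)^2q_0$ and $n_{j+1}=q_jn_j$, where the integer $q_0$ is large in terms of $\alpha$. Since $n_j\ge2^jn_0$, (U) allows us to choose $n_0\ge n_*$ with $q_j^4\bar\gamma_{n_j}\le1/q_0$ for all $j$. Apply Step 1 repeatedly, starting from $y_0=y$. As $\sum1/q_j\le2/q_0$, we obtain points $y_j$ with
$$\|A_{n_j}y_j-Gy\|\lesssim\|Gy\|/q_0,\qquad\|y_j-y\|\lesssim q_j^2n_j\|Gy\|.\tag{4.3}$$
The implied constants do not depend on $q_0$.

**Step 3. The two inequalities.**

Let $R=\|y-z\|$ and $v=\|Gy\|+\|Gz\|$. We may assume both are positive. Construct $z_j$ from $z$ as in Step 2. Let $j$ be the largest index with $q_j^3n_jv\le R$, or $j=0$ if there is none. In both cases,
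$$\|y_j-y\|+\|z_j-z\|\lesssim R/q_0,\qquad R/n_j\le64q_j^4v .$$
By (2.2),
$$-\langle A_{n_j}y_j-A_{n_j}z_j,y_j-z_j\rangle\lesssim\bar\gamma_{n_j}R^2/n_j\lesssim vR/q_0 .$$
With (4.3), this gives $-\langle Gy-Gz,y-z\rangle\lesssim vR/q_0$. For large $q_0$ we obtain (2.5).

For (4.1), choose $j$ in the same way with $v=\|Gy\|$, and apply (2.2) to $y_j$ and $z$. This yields
$$\langle Gy,z-y\rangle\le\alpha vR+2R\|A_{n_j}z\|\le\alpha vR+128\,q_j^4v\,\rho_{2n_j}(z).$$
Here $n_j\le N$ and $j+1\le\log_2N$, which proves (4.1). □

**Theorem 4.2.** *Let $d\ge1$ and $0\le k<1$, and assume (U). Then $N_{\rm fix}(\varepsilon)\lesssim\log^d(1/\varepsilon)$ for small $\varepsilon$.*

*Proof.* Take $\alpha\le1/10$ from Lemma 2.4 with $m=d$ and $\eta=1/10$. Take $G$ from Theorem 4.1. It is $(1+L)$-Lipschitz, and one value of $G$ costs $2n_0$ evaluations of $S$.

Let $p\in\mathbb B(0,1)$ be a fixed point and $K=\mathbb B(0,2)$. If $y\in K$ and $Gy\ne0$, then (2.5) gives $\phi_y(p)\le3\alpha$. Hence
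$$\phi_y(p-\hat Gy)\le-7/10<-\eta\operatorname{diam}K,$$
so $K$ has no $\eta$-stationary point. Lemma 2.4 therefore finds $y$ with $\|Gy\|\le\varepsilon$. By Lemma 2.3, $\|y-Sy\|\lesssim\varepsilon$. Rescale $\varepsilon$. □

**Theorem 4.3.** *Let $d\ge1$ and $0\le k<1$, and assume (U). Then $N_{\rm eq}(\varepsilon)\lesssim\log^{2d+3}(1/\varepsilon)$ for small $\varepsilon$.*

*Proof.* Let $K=EP(F)\cap\mathbb B(0,1)$ and $p\in K\cap\operatorname{Fix}(S)$. With $\theta$ from Lemma 2.5, choose $\eta\le1/24$ so that $\beta=1+6\eta$ satisfies $\beta^3\le1+\theta$. Take $\alpha\le\eta$ from Lemma 2.4 and $G$ from Theorem 4.1. Let $J$ be the least integer with $\beta^{-J}\le\varepsilon$. For $0\le i\le J+1$ put
$$\delta_i=\varepsilon^{6(i+1)/a},\qquad E_i=\operatorname{conv}\{y\in\mathbb B(0,5):\|Gy\|\le\delta_i\},\qquad f_i=\operatorname{dist}(\cdot,E_i).$$
Each $f_i$ is convex, vanishes at $p$, and is at most $2$ on $K$.

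**Step 1. If $z\in E_i$, $N\ge2$ and $N\delta_i\le1$, then**
$$\rho_{2N}(z)^2\lesssim N\delta_i+N^{-a}.\tag{4.4}$$

Write $z=\sum\lambda_ly_l$ as in the definition of $E_i$. For $t\le2N$, Lemma 2.3 gives $\|D_ty_l\|\lesssim N\|y_l-Sy_l\|\lesssim N\delta_i$. Apply (2.1) to $z$ and $y_l$, and sum with the weights $\lambda_l$. Since $\sum\lambda_l(z-y_l)=0$, we get $\|D_tz\|^2\lesssim N\delta_i+\gamma_t$. Now (2.3) and (U) give (4.4).

Taking $i=0$ and $N=\lceil\delta_0^{-1/2}\rceil$, we find $\|z-Sz\|\lesssim\varepsilon$ on $E_0$. Hence
$$\|x-Sx\|\lesssim f_0(x)+\varepsilon.\tag{4.5}$$

**Step 2. For $x\in K$ and $i\le J$, $O(\log^{2d+1}(1/\varepsilon))$ evaluations give a number $\hat f_i(x)$ with**
$$f_i(x)\le\hat f_i(x)\le\beta\big(f_{i+1}(x)+\varepsilon\big).\tag{4.6}$$

Put $N=\lceil10/\delta_i\rceil$, so that $\log N\lesssim\log^2(1/\varepsilon)$. By (4.4), $\rho_{2N}\lesssim\varepsilon^3$ on $E_{i+1}$. For small $\varepsilon$, (4.1) therefore gives
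$$\phi_y(z)\le\alpha\|z-y\|+\varepsilon\qquad(z\in E_{i+1},\ y\in\mathbb B(0,5),\ \|Gy\|>\delta_i).\tag{4.7}$$

Run Lemma 2.4 with threshold $\delta_i$ on $\mathbb B(x,r)$, for $r=\varepsilon(1+\eta)^l$, $l=0,1,\dots$. Let $\hat f_i(x)$ be the first radius for which the output satisfies $\|Gy\|\le\delta_i$.

Suppose a run with $r\le4$ fails, so that its output $y$ is $\eta$-stationary. Let $z$ be the point of $E_{i+1}$ nearest to $x$. If $f_{i+1}(x)\le r$, then (4.7) gives
$$-2\eta r\le\phi_y(x-r\hat Gy)\le2\alpha r+\varepsilon+f_{i+1}(x)-r .$$
Thus $(1-4\eta)r\le f_{i+1}(x)+\varepsilon$, which is trivially true if $f_{i+1}(x)>r$. Since $(1+\eta)/(1-4\eta)\le\beta$, all radii used are below $4$, and (4.6) holds. There are $O(\log(1/\varepsilon))$ runs, each of cost $O(\log^d(1/\delta_i))=O(\log^{2d}(1/\varepsilon))$.

**Step 3. Convex minimization.**

Put $f=\sum_{i=0}^J\beta^{-i}f_i$ and $\hat f=\sum_{i=0}^J\beta^{-i}\hat f_i$. Then $f$ is convex, $f(p)=0$, and $f\lesssim1$ on $K$. Shifting the index in (4.6) gives
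$$f\le\hat f\le\beta^2f+O(\varepsilon).$$
So there is $c_3\lesssim1$ such that $\hat f\le\beta^3f\le(1+\theta)f$ wherever $\hat f>c_3\varepsilon$. By Lemma 2.5, $O(\log(1/\varepsilon))$ values of $\hat f$ give a point $x\in K$ with $\hat f(x)\le c_3\varepsilon$. Each value costs $O(\log^{2d+2}(1/\varepsilon))$ evaluations of $S$. By (4.5), $\|x-Sx\|\lesssim\varepsilon$. Rescale $\varepsilon$. □

Theorems 3.1, 4.2 and 4.3 give the following result.

**Corollary 4.4.** *Fix $d\ge1$, $0\le k<1$ and a sequence satisfying (L) and (U), such as $\gamma_n=cn^{-b}$ with $c,b>0$. Then, as $\varepsilon\to0$,*
$$N_{\rm fix}(\varepsilon)=\Theta\big(\log^d(1/\varepsilon)\big),\qquad\log^d(1/\varepsilon)\lesssim N_{\rm eq}(\varepsilon)\lesssim\log^{2d+3}(1/\varepsilon).$$

**Remark 4.5.** For $k=0$, the upper bounds extend to self-mappings of any known closed convex set, by composition with the metric projection. For $k>0$, our proofs need $S$ to be defined on all of $\mathbb R^d$. The constants in the upper bounds are not explicit, because Lemma 2.3 uses compactness. We have not determined the exact exponent for $N_{\rm eq}$, and the lower bound is proved only for deterministic algorithms.
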